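# Precision versus Clocks in Timed Game Abstraction of Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The timed game abstraction of Sloth and Wisniewski slices the state space along level sets of $k$ Lyapunov functions and spends two clocks on each function. This paper determines how fast its error can decrease with $k$. We consider smooth systems of dimension $n\ge2$ with $m\ge2$ controls and a proper, non-degenerate common Lyapunov function. The error is measured under arbitrary switching, over a finite horizon, on a compact set that avoids the equilibrium. The functions and the number of levels are unrestricted.

With $d=\min(m,n)-1$, the best error is of order $k^{-1/d}$ for the worst systems. Adding one choice of the environment per slice lowers it to order $k^{-2/d}$. No further improvement is possible in the worst case for any sound rule that treats each slice on its own, whatever its clocks, guards and update maps. Finally, an example shows that the rate $k^{-1/(n-1)}$ of the original construction already occurs with linear feedback.

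## 1 Introduction

Automatic verification and synthesis tools work on automata, so a control system has to be abstracted before they apply. A finer abstraction is more precise, but also more expensive. For timed automata, the number of clocks is a principal part of that expense.

Sloth and Wisniewski [1] abstract a control system by a timed game. Each of $k$ Lyapunov functions cuts the state space into slices, and a pair of clocks bounds the time spent in the current slice. An update map rescales the clocks when the control changes. The bounds are computed slice by slice, which makes the construction compositional. It is proved sound in [1], but its precision is not estimated.

The goal of this paper is to find the precision that $k$ functions can give, and to determine how much a better update map could add.

Earlier work on the precision of these abstractions concerns autonomous systems. In [2], $n$ functions are reported to give complete and refinable abstractions of hyperbolic linear systems, and a dimension count shows that $n$ are needed. Completeness is studied further in [3, 4]. We know of no earlier lower bound on $k$ that grows with the precision. The timed automata of [5] and the symbolic models of [6] are refined through a grid. The lower bounds of [7] concern the degree or number of pieces of a single stability certificate.

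We consider smooth systems with a common Lyapunov function (Assumption 1), and the finite-horizon error under arbitrary switching (Definition 5). The worst-case number of functions needed for error $\eta$ is as follows, where $d=\min(m,n)-1$.

| Abstraction | Functions needed |
|---|---|
| Game of [1], with the best sound constants | $\Theta(\eta^{-d})$ |
| Best sound slice-local abstraction | $\Theta(\eta^{-d/2})$ |

The main result is Theorem 2, which gives the two lower bounds for one explicit system in each dimension $n$ and for each $m$. Theorem 1 matches them for every system under Assumption 1. Its second rate is attained with the clocks and update map of [1], by letting the environment make one extra choice per slice.

Two tools are borrowed. The oscillating functions in Section 3 are corrugations in the manner of Nash [8]. The second half of Lemma 5 is Minty's change of variables [9], in the form used for optimal transport in [10, 11].

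Section 2 defines the abstractions. Section 3 constructs a partition, and Section 4 bounds the error of the resulting games. The lower bounds are proved in Section 5. Section 6 treats a linear example, and Section 7 concludes.

### 1.1 Notation

The derivative of $\varphi$ along the $j$th closed-loop vector field is $\dot\varphi_j=\langle\nabla\varphi,f_j\rangle$. The unit sphere of $\mathbb R^{d+1}$ is $\mathbb S^d$, and $|\cdot|$ denotes both Euclidean norm and Lebesgue measure. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on the system and on the data $V,K,T$ introduced below. A subscript, as in $O_\varepsilon$, indicates further dependence. The index $p\in\{1,2\}$ distinguishes the two rows of the table.

## 2 Preliminaries

This section recalls the abstraction of [1] and places it in a larger class.

A control system $\dot x=f(x,u)$ on $\mathbb R^n$ with controls $g_1,\dots,g_m$ has closed-loop fields $f_j(x)=f(x,g_j(x))$. A *switching signal* $\sigma$ selects a control at each time and has finitely many switches. Its flow is denoted $\Phi_\sigma$.

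**Assumption 1.** We have $m,n\ge2$, and the $f_j$ are smooth. There is a smooth proper function $V\ge0$ with a non-degenerate minimum $V(0)=0$, such that $\dot V_j(x)<0$ for all $j$ and all $x\ne0$.

**Definition 1 (Partition).** A *partitioning function* is a continuous $\varphi:\mathbb R^n\to\mathbb R$ that is $C^1$ off the origin and satisfies $\dot\varphi_j(x)\neq0$ for all $j$ and all $x\ne0$. Finitely many levels $-\infty=z_0<z_1<\dots<z_r=\infty$ define a *family* of *slices* $S=\varphi^{-1}([z_{\nu-1},z_\nu])$, of width $\Delta_S=z_\nu-z_{\nu-1}$. Given $k$ families, a *cell* is a connected component of an intersection of one slice from each family.

Each $\dot\varphi_j$ has constant sign. Since trajectories converge to the origin, it is the sign of $\varphi(0)-\varphi(x)$, and so it is the same for all $j$. We orient every $\varphi$ so that $\dot\varphi_j>0$. The lower boundary of a slice is then its *entry*, and the upper boundary is its *exit*.

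In [1], boundaries from different families must also intersect transversally. Our upper bounds meet this requirement, and our lower bounds do not use it.

**Definition 2 (Sojourn).** A *timed path* consists of a switching signal and a finite timed sequence of cells $e(t)$. At a transition, one family passes to its next slice, and the old and new cells intersect. Several transitions may occur at one instant.

A *sojourn* is a maximal part of the path during which one family stays in a slice $S$. Its *record* consists of $S$, the signal during the sojourn (shifted to start at time zero), and whether the sojourn begins and ends with a transition. The sojourn is *complete* if it does both.

**Definition 3 (Slice-Local Abstraction).** A *slice-local abstraction* specifies, for each family, an arbitrary set of permitted records. Its *runs* are the timed paths all of whose records are permitted.

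A *witness* for a record is a trajectory under the recorded signal that stays in $S$. It must start on the entry if the sojourn begins with a transition, and end on the exit if the sojourn ends with one. The abstraction is *sound* if it permits every record that has a witness.

Soundness is thus required of each family separately, as in [1, Proposition 2]. The class includes components with any number of clocks and any guards and update maps, provided that a component remembers nothing from earlier slices.

The game of [1] has constants $\underline t_{S,j}$ and $\overline t_{S,j}$ for each slice and control. Since all controls move $\varphi$ in the same direction, only the first case of the update map in [1, Theorem 1] occurs. It keeps the ratios $c_1/\overline t_{S,j}$ and $c_2/\underline t_{S,j}$ of the two clocks unchanged at a switch. If a sojourn uses control $j$ for total time $\tau_j$, the invariant and the guard therefore read

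$$\sum_j\tau_j/\overline t_{S,j}\le1,\qquad\qquad \sum_j\tau_j/\underline t_{S,j}\ge1. \tag{1}$$

The invariant applies to every sojourn, and the guard applies to complete sojourns. The proof in [1] assumes that the initial state lies on the entry of its slice. For a general initial state, soundness requires the first guard to be dropped, as we do here.

**Definition 4 (Standard and Marked Games).** A *standard game* is the slice-local abstraction given by (1).

In a *marked game*, each slice $S$ has finitely many subsets, called *marks*, such that every trajectory segment in $S$ lies in some mark. At the start of a sojourn the environment chooses a mark $R$. Then (1) applies with

$$\underline t_{S,j}=\frac{\Delta_S}{\sup_R\dot\varphi_j},\qquad \overline t_{S,j}=\frac{\Delta_S}{\inf_R\dot\varphi_j}. \tag{2}$$

Slices of infinite width carry no constraint. Integrating $\dot\varphi$ along a witness shows that marked games are sound. They are slice-local and use $2k$ clocks. With the single mark $R=S$, one obtains the standard game with the best constants allowed by [1, Theorem 1].

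**Definition 5 (Error).** Fix a compact set $K\subset\mathbb R^n\setminus\{0\}$ and a horizon $T>0$. The *error* of an abstraction is the supremum of
$$|x-\Phi_\sigma(t,x_0)|$$
over all runs of duration $t\le T$ whose cells all meet $K$. Here $\sigma$ is the signal of the run, $x_0$ ranges over its first cell, and $x$ ranges over its last cell.

## 3 Generation of Finite Partition

A guard is accurate where $\dot\varphi$ is nearly largest in its slice, and an invariant is accurate where $\dot\varphi$ is nearly smallest. We therefore construct functions whose derivatives are nearly extremal at prescribed places.

Let $\chi_0$ be smooth, compactly supported in $\mathbb R^n\setminus\{0\}$, and equal to one on a shell $V^{-1}(J_0)$, where $J_0$ is an interval with $V(K)\subset\operatorname{int}J_0$. For a small fixed $\beta>0$, the *base functions*

$$W_0=-V,\qquad W_l=-V+\beta\chi_0x_l\quad(l=1,\dots,n)$$

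are partitioning functions. On that shell, $x_l=(W_l-W_0)/\beta$.

Fix a base function $W$. Choose compact intervals $J,J'\subset(-\infty,W(0))$ with $W(K)\subset\operatorname{int}J$ and $J\subset\operatorname{int}J'$. Put $Q=W^{-1}(J')$ and $a=(\dot W_1,\dots,\dot W_m)$. A probability vector $\mu\in\mathbb R^m$ is called a *mixture*.

**Lemma 1.** *Let $p\in\{1,2\}$, $\iota\in\{1,-1\}$ and $\varepsilon\in(0,1]$. There are smooth functions $\lambda_y:Q\to[1,\Lambda]$, indexed by $y\in\mathbb S^d$, and points $y(x,\mu)\in\mathbb S^d$, such that*

$$\iota\log\frac{\lambda_y(x')\langle\mu,a(x')\rangle}{\lambda_y(x)\langle\mu,a(x)\rangle}\le C\big(\varepsilon+|y-y(x,\mu)|\big)^p \tag{3}$$

*for all mixtures $\mu$ and all $x,x'\in Q$ with $W(x)=W(x')$. The value $\lambda_y(x)$ is Lipschitz in $y$, and $y(x,\mu)$ is Lipschitz in $\mu$. These Lipschitz constants and $\Lambda$ are independent of $\varepsilon$. If $p=1$, then $y(x,\mu)$ is independent of $\mu$.*

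*Proof.* We first define $\pi:Q\to\mathbb S^d$. If $m\le n$, let $\pi=a/|a|$. Otherwise, choose $\pi$ so that $(\pi,W):Q\to\mathbb S^{n-1}\times J'$ is a diffeomorphism. This is possible by the Morse lemma and the gradient flow, since $W$ is proper and has a single, non-degenerate critical point.

Let $u_\mu=\log\langle\mu,a/|a|\rangle$. In both cases, on each level set of $W$, $u_\mu$ is a smooth function of $\pi$, with derivatives bounded uniformly in the level and in $\mu$. Write $z=\pi(x')-\pi(x)$, and note that $\langle\pi(x),z\rangle=-|z|^2/2$. Taylor's formula gives a constant $B>0$ and vectors $\xi=\xi(x,\mu)\perp\pi(x)$, Lipschitz in $\mu$, with

$$|\xi|\le B,\qquad |u_\mu(x')-u_\mu(x)-\langle\xi,z\rangle|\le B|z|^2 .$$

Put $L=8B$ and $\Lambda_0=e^{3L}\max_Q|a|$.

For $p=1$, take
$$\lambda_y=\frac{\Lambda_0}{|a|}\exp\!\Big(-\iota L\sqrt{|\pi-y|^2+\varepsilon^2}\Big),\qquad y(x,\mu)=\pi(x).$$
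The left side of (3) is at most
$$L|z|-L|\pi(x')-y|+L(|\pi(x)-y|+\varepsilon)\le L(2|\pi(x)-y|+\varepsilon).$$

For $p=2$, take
$$\lambda_y=\frac{\Lambda_0}{|a|}\exp\big(\iota L\langle\pi,y\rangle\big),\qquad y(x,\mu)=-\frac{\iota\xi}{L}+\sqrt{1-\frac{|\xi|^2}{L^2}}\;\pi(x).$$
The terms $\langle\xi,z\rangle$ cancel. The left side of (3) is therefore at most
$$B|z|^2-2B|z|^2+L|z|\,|y-y(x,\mu)|\le16B\,|y-y(x,\mu)|^2.$$

The remaining claims follow from the formulas. ∎

The form $\lambda_y\,dW$ need not be the differential of a function. It can, however, be approximated by one on thin bands.

Let $\alpha=1/(10\Lambda)$. Fix a smooth $1$-periodic function $H$ with $H(u)=u$ on $[-\alpha,2\alpha]$ and $H'\ge-1/\Lambda$. Fix a smooth $\chi:\mathbb R^n\to[0,1]$, supported in $\operatorname{int}Q$ and equal to one near $W^{-1}(J)$.

**Procedure 1.** Let $h>0$. Every family below receives its own shift $\zeta\in[0,h]$.

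- **Base family.** This is the function $W$, with the levels in $(h\mathbb Z+\zeta)\cap J$.
- **Layer $(\varepsilon,\delta)$.** Choose an $\varepsilon$-net of $\mathbb S^d$ with $O(\varepsilon^{-d})$ points. For each net point $y$ and each sign $\iota$, take the function
$$\varphi=W+\delta\chi(\lambda_y-1)H(W/\delta).$$
Its levels are $\nu\delta+\zeta$ and $(\nu+\alpha)\delta+\zeta$, for the integers $\nu$ with $[(\nu-1)\delta,(\nu+1)\delta]\subset J$. The slice between these two levels is called *band $\nu$*.
- **Constants.** These are given by (2). If $p=2$, each band has marks of diameter $O(\delta)$. In all other cases the only mark is the slice itself.

**Lemma 2.** *Let $\delta$ be small enough in terms of $\varepsilon$, and let $h\le\alpha\delta$. Then $\varphi$ is a partitioning function. For every integer $\nu$, the functions $\varphi-\nu\delta$ and $W-\nu\delta$ have the same sign. On band $\nu$,*

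$$\varphi-\nu\delta=\lambda_y\,(W-\nu\delta),\qquad \dot\varphi_j=\lambda_ya_j+O_\varepsilon(\delta). \tag{4}$$

*The marks required by Procedure 1 exist.*

*Proof.* Put $b=\chi(\lambda_y-1)\in[0,\Lambda-1]$. Then $d\varphi=(1+bH')\,dW+O_\varepsilon(\delta)$, the error is supported in $Q$, and $1+bH'\ge1/\Lambda$. This proves the first claim.

For fixed $x$, the map $u\mapsto u+b(x)H(u)$ is increasing and fixes the integers, which proves the second claim. It sends $\nu+2\alpha$ to a number that is at least $\nu+2\alpha$. Hence $W/\delta\in[\nu,\nu+2\alpha]$ on band $\nu$, and (4) follows.

A trajectory segment in a band has duration and diameter $O(\delta)$. So we may take as marks the intersections of the band with balls of radius $C\delta$ centred on a finite $\delta$-net of it. ∎

## 4 Precision of the Timed Game

We now compare runs with trajectories. The partition contains the base families of $W_0,\dots,W_n$, and $h$ is small. Consider a run whose cells meet $K$.

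Each sojourn of a base family lasts at most $Ch$, and each complete one lasts at least $ch$. Counting sojourns gives, for $s\le t$, $x\in e(s)$, $x'\in e(t)$ and every base function $W$,

$$c(t-s)-2h\le W(x')-W(x)\le C(t-s)+2h. \tag{5}$$

In particular $|x'-x|\le C(t-s+h)$.

Choose $x(t)\in e(t)\cap K$, piecewise constant and right-continuous. For $I=[s,t]$, define the *defect*

$$D(I)=W(x(t))-W(x(s))-\int_s^t\dot W_{\sigma(u)}(x(u))\,du .$$

It is additive over adjacent intervals, and $|D(I)|\le C(|I|+h)$ by (5).

The next lemma shows that one layer controls the defect on a fixed fraction of the time axis. The difficulty is that the right function depends on the mixture used while crossing its band, and the band depends on the function.

**Lemma 3.** *There are constants $C_0$ and $c_0\in(0,1)$ with the following property. Suppose the partition contains the layer $(\varepsilon,\delta)$ for $W$, where $\delta$ is small enough in terms of $\varepsilon$, and $h\le\alpha\varepsilon^2\delta$. For each $\iota\in\{1,-1\}$, every time interval of length $C_0\delta$ in the run contains an interval $I$ with*
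$$|I|\ge c_0C_0\delta,\qquad \iota D(I)\le C\varepsilon^p\delta .$$

*Proof.* We take $\delta$ so small that all terms $O_\varepsilon(\delta)$ below are at most $\varepsilon^2$ and at most $\frac12\min_{Q,j}a_j$.

*Entering a band.* Let $t_0$ be the start of the given interval, and let $\nu$ be the least integer with $(\nu-1)\delta\ge W(x(t_0))$. Let $s\ge t_0$ be the first time with $W(x(s))\ge\nu\delta$, and put $x=x(s)$. By (5), $s-t_0=O(\delta)$ and $W(x)=\nu\delta+O(h)$. We choose $C_0$ so large that all times below lie in the given interval.

By (5) and Lemma 2, every family of the layer has a complete sojourn in band $\nu$, of duration $O(\delta)$. At its first transition, the two cells share a point of the entry. There $W=\nu\delta+O(h)$ by (4). Hence each of these sojourns begins at a time $s+O(h)$.

*Choosing the function.* Let $\mu(t)$ be the vector of the fractions of $[s,t]$ spent under each control, and put
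$$P(t)=(t-s)\langle\mu(t),a(x)\rangle=\int_s^ta_{\sigma(u)}(x)\,du.$$
For $y\in\mathbb S^d$, define $t_y$ by $P(t_y)=\alpha\delta/\lambda_y(x)$. The slope of $P$ lies between positive constants. Hence all $t_y$ lie in an interval $[s+c\delta,s+C\delta]$, and
$$|t_y-t_{y'}|\le C\delta|y-y'|,\qquad|\mu(t_y)-\mu(t_{y'})|\le C|y-y'|.$$

The continuous map $t\mapsto t_{y(x,\mu(t))}$ sends that interval to itself, so it has a fixed point $t^*$. Choose a net point $y$ within $\varepsilon$ of $y(x,\mu(t^*))$. Then

$$|y-y(x,\mu(t_y))|\le C\varepsilon. \tag{6}$$

Let $I=[s,t_y]$. Consider the family with parameters $y$ and $\iota$, and its sojourn $[s',t']$ in band $\nu$.

*Using the clocks.* Let $r_j$ be the supremum of $\dot\varphi_j$ over the chosen mark if $\iota=1$, and the infimum if $\iota=-1$. We claim that

$$\iota\Big(\int_s^{t_y}r_{\sigma(u)}\,du-\alpha\delta\Big)\le C\varepsilon^p\delta. \tag{7}$$

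Every point of the band is within $O(\delta)$ of the level set of $W$ through $x$, and $\lambda_y(x)P(t_y)=\alpha\delta$.

- If $p=2$, the mark has diameter $O(\delta)$. By (4), one point $x'$ of that level set satisfies $r_j=\lambda_y(x')a_j(x')+O(\varepsilon^2)$ for all $j$. Now (7) follows from (6) and (3) with $\mu=\mu(t_y)$.
- If $p=1$, the point $y(x,\mu)$ does not depend on $\mu$. So (3) applies to each control separately and gives $\iota(r_j-\lambda_y(x)a_j(x))\le C\varepsilon$. Again (7) follows.

The guard (for $\iota=1$) or the invariant (for $\iota=-1$) states that
$$\iota\Big(\int_{s'}^{t'}r_{\sigma(u)}\,du-\alpha\delta\Big)\ge0 .$$
We have $s'=s+O(h)$, and the $r_j$ lie between positive constants. Comparison with (7) gives $\iota(t_y-t')\le C\varepsilon^p\delta$.

Let $x''$ be a point shared by the two cells at the transition at time $t'$. By (5),
$$\iota\big(W(x(t_y))-W(x'')\big)\le C\varepsilon^p\delta.$$
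The point $x''$ lies on the exit, and $|x''-x|=O(\delta)$. So (4) gives
$$W(x'')-W(x)=\frac{\alpha\delta}{\lambda_y(x)}+O(\varepsilon^2\delta)=P(t_y)+O(\varepsilon^2\delta).$$
Finally, the integral in $D(I)$ equals $P(t_y)+O(\delta^2)$. Together these estimates give $\iota D(I)\le C\varepsilon^p\delta$. ∎

The rest of the time axis is handled by thinner layers. They cover less and less time, so they may use coarser and coarser nets.

**Theorem 1.** *Let the system satisfy Assumption 1, fix $K$ and $T$, and let $d=\min(m,n)-1$. For every $\eta\in(0,1)$ there are*

*(a) a sound standard game with $O(\eta^{-d})$ families and error at most $\eta$;*

*(b) a sound marked game with $O(\eta^{-d/2})$ families and error at most $\eta$.*

*The boundaries of the slices intersect transversally. The partitioning functions are smooth and equal $-V$ outside a compact subset of $\mathbb R^n\setminus\{0\}$.*

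*Proof.* Take $p=1$ for (a) and $p=2$ for (b). It suffices to obtain error $O(\eta)$. Let $\gamma=\sqrt{1-c_0/2}$, and let $N$ be least with $\gamma^N\le\eta$. For each base function, use the layers $(\varepsilon_\ell,\delta_\ell)$ with
$$\varepsilon_\ell^p=\eta\gamma^{-\ell},\qquad0\le\ell<N.$$
The number of families is $O\big(\sum_\ell\varepsilon_\ell^{-d}\big)=O(\eta^{-d/p})$.

Put $n_0=1$. Successively choose $\delta_\ell$ small enough for Lemma 3, and such that
$$n_\ell C_0\delta_\ell\le\tfrac12c_0\gamma^{2\ell}T,$$
and then put $n_{\ell+1}=n_\ell+T/(C_0\delta_\ell)$. Finally, choose $h\le\eta/n_N$ small enough for all layers. By Sard's theorem, almost every choice of the shifts $\zeta$ makes the boundaries transversal.

Fix a run, a time $t\le T$ in it, a base function and a sign $\iota$. Start with $U_0=[0,t]$. Given $U_\ell$, cut each of its intervals into pieces of length $C_0\delta_\ell$ and one shorter remainder. From each full piece remove the interval supplied by Lemma 3, and call what is left $U_{\ell+1}$.

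Then $U_\ell$ consists of at most $n_\ell$ intervals, and
$$|U_{\ell+1}|\le(1-c_0)|U_\ell|+n_\ell C_0\delta_\ell.$$
By induction, $|U_\ell|\le\gamma^{2\ell}T$.

The intervals removed at stage $\ell$ contribute at most $C\varepsilon_\ell^p\gamma^{2\ell}=C\eta\gamma^\ell$ to $\iota D([0,t])$. The set $U_N$ contributes at most $C(\gamma^{2N}T+n_Nh)=O(\eta)$. Summing, and using both signs, gives $|D([0,t])|=O(\eta)$.

Apply this to $W_l$ and $W_0$, and subtract. The result is
$$x(t)=x(0)+\int_0^tf_{\sigma(u)}(x(u))\,du+O(\eta).$$
The cells have diameter $O(h)$, and true trajectories from the first cell stay in a fixed compact sublevel set of $V$. Gronwall's inequality completes the proof. ∎

## 5 Limits of the Abstraction

This section constructs a system for which neither rate can be improved. We first take $m=n=d+1$.

On the half-space $x_n>0$, use the coordinates $(\theta,\rho)\in\mathbb R^d\times\mathbb R$ given by
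$$x=e^{-\rho}\frac{(\theta,1)}{\sqrt{1+|\theta|^2}}.$$
We call $\rho$ the *height*. The field $-x$ is $\partial_\rho$. Put
$$r=\frac1{4d},\qquad\Theta=\{|\theta|\le r\},\qquad Z=\Theta\times[0,1].$$

Choose smooth functions $\omega,\psi$ with values in $[0,1]$. The function $\omega$ equals one on $Z$ and is supported in $\{|\theta|\le2r,\ -1\le\rho\le2\}$. The function $\psi$ has compact support and equals one on $\{|\theta|\le10,\ |\rho|\le10\}$. The system is

$$\dot\theta=\psi\,(1-\omega)\,u,\qquad\dot\rho=1+\omega\,\langle u,\theta\rangle, \tag{8}$$

extended by $\dot x=-x$ to the rest of $\mathbb R^n$.

The controls are the constants $u=v_1,\dots,v_m$, the vertices of a regular simplex in $\mathbb R^d$ with centre $0$ and inradius $1$. Thus $|v_j|=d$ and $\sum_jv_j=0$. Since $\dot\rho\ge1/2$, Assumption 1 holds with $V=|x|^2$. The system is affine in $u$, so every partitioning function increases under every input with $|u|\le1$.

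In $Z$, trajectories are vertical and their speed depends on $\theta$. Away from $Z$ they can be steered sideways, and this restricts the shape of the slices.

**Lemma 4.** *Suppose a level set of a partitioning function meets $Z$. Over the ball $|\theta|\le3$, it is the graph of a continuous function with values in $(-5,6)$.*

*Proof.* Let $|\theta|\le3$, and let $(\theta',\rho')\in Z$ lie on the level set. Inputs of norm at most one lead from $(\theta,-5)$ to $(\theta',-1)$, then vertically through $(\theta',\rho')$ to $(\theta',2)$, and then to $(\theta,6)$. Hence
$$\varphi(\theta,-5)<\varphi(\theta',\rho')<\varphi(\theta,6).$$
The input $u=0$ shows that $\partial_\rho\varphi>0$, and the implicit function theorem applies. ∎

For a slice $S$, let $\Theta_S$ be the set of $\theta\in\Theta$ for which both boundaries of $S$ meet $\{\theta\}\times[0,1]$. If $\Theta_S\ne\emptyset$, Lemma 4 defines the vertical thickness $w_S(\theta)$ of $S$ for all $|\theta|\le3$. Fix $\theta^*$ with $|\theta^*|=3$, and put $w_S^*=w_S(\theta^*)$. Within each family,

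$$\sum_Sw_S^*\le11. \tag{9}$$

For $\theta\in\Theta_S$, the reciprocal of the time needed to cross $S$ under the input $v$ is
$$b_S(\theta,v)=\frac{1+\langle v,\theta\rangle}{w_S(\theta)}.$$
Let $b^*_S(v)$ be its maximum over $\theta\in\Theta_S$.

**Definition 6 (Tight Slice).** Let $0<\varepsilon\le1/10$ and $|v|\le1/2$. The slice $S$ is *$p$-tight* at $(\theta,v)$ if $\theta\in\Theta_S$, $w_S(\theta)\le5w_S^*$, and

$$\begin{aligned}
&v=0\ \text{ and }\ \tfrac1m\textstyle\sum_jb_S^*(v_j)\le(1+\varepsilon)\,b_S(\theta,0)&&\text{if }p=1,\\
&b_S^*(v)\le(1+\varepsilon)\,b_S(\theta,v)&&\text{if }p=2.
\end{aligned}\tag{10}$$

We will see that only tight slices can stop a run from speeding up by the factor $1+\varepsilon$. The next lemma shows that tightness is rare.

**Lemma 5.** *The set of $\theta$ for which $S$ is $1$-tight at $(\theta,0)$ has measure $O(\varepsilon^d)$. The set of $(\theta,v)$ at which $S$ is $2$-tight has measure $O(\varepsilon^{d/2})$.*

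*Proof.* Let $p=1$. Write $b_j=b_S^*(v_j)$, and let $\bar b$ be the mean of the $b_j$. Suppose $S$ is tight at $(\theta,0)$, and put $w=w_S(\theta)$.

We have $wb_j\ge1+\langle v_j,\theta\rangle$ for each $j$. The left sides have mean $w\bar b\le1+\varepsilon$, and the right sides have mean $1$. So the mean of $|wb_j-1-\langle v_j,\theta\rangle|$ is at most $\varepsilon$. The mean of $|wb_j-b_j/\bar b|$ equals $w\bar b-1$, and is also at most $\varepsilon$.

The numbers $b_j/\bar b$ do not depend on $\theta$. Two tight points therefore satisfy
$$\frac1m\sum_j|\langle v_j,\theta-\theta'\rangle|\le4\varepsilon.$$
The simplex contains the unit ball, so $|\theta-\theta'|\le4m\varepsilon$. This proves the first claim.

Let $p=2$, and suppose $S$ is tight at $(\theta,v)$ and $(\theta',v')$. Multiply the inequalities
$$b_S(\theta',v)\le(1+\varepsilon)b_S(\theta,v),\qquad b_S(\theta,v')\le(1+\varepsilon)b_S(\theta',v').$$
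The thicknesses cancel. With $F(\theta,v)=\log(1+\langle v,\theta\rangle)$, we obtain

$$F(\theta',v)-F(\theta,v)-F(\theta',v')+F(\theta,v')\le2\varepsilon. \tag{11}$$

Suppose also that $\theta+v=\theta'+v'$, and put $z=\theta'-\theta=v-v'$. The left side of (11) is then an average of
$$z^{\mathsf T}(\partial_\theta\partial_vF)\,z=\frac{|z|^2}{1+\langle\tilde v,\tilde\theta\rangle}-\frac{\langle\tilde v,z\rangle\langle\tilde\theta,z\rangle}{(1+\langle\tilde v,\tilde\theta\rangle)^2}$$
over points with $|\tilde\theta|\le1/4$ and $|\tilde v|\le1/2$. This expression is at least $|z|^2/2$, so $|z|\le2\sqrt\varepsilon$.

Thus, for each value of $\theta+v$, the tight $\theta$ lie in a ball of radius $2\sqrt\varepsilon$. Fubini's theorem in the variables $(\theta+v,\theta)$ proves the second claim. ∎

**Theorem 2.** *Let $m,n\ge2$, $d=\min(m,n)-1$, $K=\{1/e\le|x|\le1\}$ and $T=2$. There are a system with $m$ controls on $\mathbb R^n$ satisfying Assumption 1, and a constant $c>0$, such that for any $k\ge1$ partitioning functions and any levels,*

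*(a) every sound standard game has error at least $c\,k^{-1/d}$;*

*(b) every sound slice-local abstraction has error at least $c\,k^{-2/d}$.*

*Proof.* Let $m=n=d+1$, and use (8). Take $p=1$ for (a) and $p=2$ for (b). Below, "tight" means $p$-tight.

*Choosing a line.* Draw $\theta$ uniformly from $|\theta|\le r/2$. Put $v=0$ if $p=1$, and draw $v$ uniformly from $|v|\le1/2$ if $p=2$.

A tight slice has thickness at most $5w_S^*$ at $\theta$. By (9) and Lemma 5, the expected total thickness of the tight slices of all families is $O(k\varepsilon^{d/p})$. Take $\varepsilon=c\,k^{-p/d}$ with $c$ so small that $\varepsilon\le1/10$ and this expectation is at most $1/2$. Fix $(\theta,v)$ for which the total is at most $1/2$.

Let $G\subset[0,1]$ be the set of heights $\rho$ for which $(\theta,\rho)$ lies in no tight slice. It is a finite union of intervals, and $|G|\ge1/2$.

*Constructing a path.* Put $a=1+\langle v,\theta\rangle\in[7/8,9/8]$. Let a point move from $(\theta,0)$ to $(\theta,1)$ at speed $(1+\varepsilon1_G)\,a$. It arrives at a time $t_1<2$, where

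$$at_1=1-\frac{\varepsilon|G|}{1+\varepsilon}\le1-\frac\varepsilon4. \tag{12}$$

The cells containing this point form a timed sequence, and they all meet $K$. Call $0$, $t_1$ and the transition times *events*.

Write $v=\sum_j\mu_jv_j$ for a mixture $\mu$, which is uniform if $p=1$. Cut each interval between consecutive events into $N$ equal parts, with $N$ large. In each part, apply the controls in turn for the fractions $\mu_j$. This defines $\sigma$.

The mean input between any two events is exactly $v$. So a trajectory that stays in $Z$ on the line $\theta'$ rises between two events by $1+\langle v,\theta'\rangle$ times the elapsed time.

In particular, the true trajectory from $(\theta,0)$ has height $at_1$ at time $t_1$. By (12), its distance from $(\theta,1)$ is at least $e^{-1}(e^{\varepsilon/4}-1)\ge\varepsilon/12$. It remains to show that our timed path is a run.

*Checking the sojourns.* Consider a sojourn of duration $\tau$ in a slice $S$, during which the point rises from $\rho_1$ to $\rho_2$. Then $a\tau\le\rho_2-\rho_1$. The trajectory from $(\theta,\rho_1)$ therefore stays in $S$. We call it the *slow trajectory*.

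If the sojourn does not end with a transition, the slow trajectory is a witness. If it ends with a transition but does not begin with one, the trajectory from $(\theta,\rho_2-a\tau)$ is a witness. If it is complete and $S$ is tight, then $a\tau=\rho_2-\rho_1$, and the slow trajectory is again a witness.

Suppose now that the sojourn is complete and $S$ is not tight. Then $\theta\in\Theta_S$ and

$$\tau\ge\frac1{(1+\varepsilon)\,b_S(\theta,v)}. \tag{13}$$

By Lemma 4, the part of the entry over $|\theta'|\le3$ is connected. The value of $\varphi$ after time $\tau$ depends continuously on the starting point. For the slow trajectory, this value is at most the exit level.

So it suffices to find a starting point in this part of the entry whose trajectory reaches the exit within time $\tau$. The intermediate value theorem then gives a trajectory that reaches the exit at time exactly $\tau$. It stays in $S$, because $\varphi$ increases. There are three cases.

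1. *$w_S(\theta)>5w_S^*$.* By (13), $\tau>2w_S^*$. Start at the entry point $(\theta^*,\rho^*)$. For large $N$, the trajectory remains in the region $1\le|\theta'|\le5$, $|\rho|\le10$, where $\dot\theta=u$ and $\dot\rho=1$. It ends at $(\theta^*+\tau v,\rho^*+\tau)$. Since $|\tau v|\le\tau/2\le\tau-w_S^*$, this point can be reached from the exit point $(\theta^*,\rho^*+w_S^*)$ with a constant input of norm at most one. So the trajectory has reached the exit.

2. *$p=2$ and (10) fails.* By (13), $\tau\,b_S(\theta',v)>1$ for some $\theta'\in\Theta_S$. The trajectory from the entry point on the line $\theta'$ reaches the exit within time $\tau$.

3. *$p=1$ and (10) fails.* Here we check (1) directly. Soundness, applied to the constant control $v_j$, gives $\underline t_{S,j}\le1/b_S^*(v_j)$. Each control is used for time $\tau/m$, so (13) yields
$$\sum_j\frac{\tau_j}{\underline t_{S,j}}\ge\frac\tau m\sum_jb_S^*(v_j)>1.$$
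The invariant holds by soundness, because the slow trajectory stays in $S$.

Hence every record is permitted, and the error is at least $\varepsilon/12$.

For $n>d+1$, append coordinates with dynamics $\dot x_l=-x_l$. All trajectories used above lie in the invariant subspace where these coordinates vanish. For $m>d+1$, add further constant controls from the simplex and leave them unused. The proof is unchanged. ∎

The signal in this proof depends on time. That is allowed by the general definition of a strategy in [1], but the emphasis there is on strategies that depend only on the location. The same error appears for these after one more family is added. We do not claim that its boundaries are transversal to the others.

**Corollary 1.** *In either part of Theorem 2, there are levels for the additional function $-|x|^2$, and a strategy $\kappa$ depending only on its current slice, with the following property. For any sound choice of records for the new family, the lower bound holds, with a smaller constant, for a run under $\kappa$ compared with a closed-loop trajectory under $\kappa$.*

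*Proof.* Let the point move at speed $(1+\varepsilon1_G)(1+\langle v_{\sigma(t)},\theta\rangle)$ instead. Its positions at the events are unchanged, and so are the records of the old families.

Place the new levels at the heights of the point at all events and switching times. Let $\kappa$ select, in each new slice, the control that $\sigma$ uses there.

In a new slice with control $j$, the speed is a constant in $[3/4,5/4]$. It therefore equals $1+\langle v_j,\theta'\rangle$ for some $\theta'\in\Theta$, and the line $\theta'$ supplies a witness.

The closed-loop trajectory from $(\theta,0)$ reaches height $1$ at time $1/a$, and its speed is at least $7/8$. By (12), it lags by at least $\varepsilon/6$ in height at time $t_1$. ∎

## 6 Illustrative Example

The system (8) was designed for the proof. In this section, the first lower bound is obtained for the integrator $\dot x=u$ on $\mathbb R^n$, $n\ge2$, with the $m=2n^2$ linear feedback laws

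$$g_{ab\pm}(x)=-x\pm\tfrac12x_be_a,\qquad1\le a,b\le n, \tag{14}$$

where $e_a$ is the $a$th unit vector. Assumption 1 holds with $V=|x|^2$. We keep $K$ and $T$ from Theorem 2, and use constants as in [1, Theorem 1]:

$$\underline t_{S,j}\le\frac{\Delta_S}{\sup_S\dot\varphi_j},\qquad\overline t_{S,j}\ge\frac{\Delta_S}{\inf_S\dot\varphi_j}. \tag{15}$$

**Proposition 1.** *For the system (14), the least number of families in a standard game that satisfies (15) and has error at most $\eta$ is $\Theta(\eta^{-(n-1)})$ as $\eta\to0$.*

*Proof.* The upper bound is Theorem 1(a). For the lower bound, fix one family. Let $M_j=\sup_S\dot\varphi_j$, and let $\overline M_S$ be the mean of the $M_j$. The mean of the $\dot\varphi_j(x)$ is $q(x)=-\langle\nabla\varphi(x),x\rangle$. Let $\ell_S$ be the length of the interval $\varphi(S\cap K)$.

The convex hull of the closed-loop fields at $x$ contains $-x+w$ for all $|w|\le|x|/(2n)$. Hence $\varphi$ increases along every curve on which $\log|x|$ decreases at unit rate and $x/|x|$ turns at speed at most $1/(2n)$. Such a curve can reach any direction in time $2\pi n$.

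It follows that one trajectory of $\dot x=-x$ takes all the values in $\varphi(K)$ within time $1+4\pi n$. Since $q\le\overline M_S$ on $S$,

$$\sum_S\ell_S/\overline M_S\le1+4\pi n. \tag{16}$$

Call $x\in S\cap K$ *tight* if $\overline M_S\le(1+\varepsilon)q(x)$. At a tight point,
$$0\le M_j-\dot\varphi_j(x)\le m\varepsilon|\nabla\varphi(x)||x|\quad\text{for every }j.$$
So the matrix with entries $M_{ab+}-M_{ab-}$, which depends only on $S$, is within $nm\varepsilon|\nabla\varphi(x)||x|$ of $\nabla\varphi(x)x^{\mathsf T}$ in operator norm.

Let $x,x'$ be tight in $S$, with $|\nabla\varphi(x)||x|\ge|\nabla\varphi(x')||x'|$. Apply the two rank-one matrices to a unit vector orthogonal to $x'$ in a plane containing $x$ and $x'$. This gives $\sin\angle(x,x')\le2nm\varepsilon$. The rays that contain a tight point of $S$ thus have spherical measure $O(\varepsilon^{n-1})$.

On any ray, the flow $\dot x=-x$ spends time at most $(1+\varepsilon)\ell_S/\overline M_S$ at tight points of $S$. Take $\varepsilon=c\,k^{-1/(n-1)}$. By (16), for small $c$ there is a ray on which the tight points of all $k$ families take total time at most $1/4$. They form a closed set. So there is a finite union $G$ of intervals of $\rho=-\log|x|\in[0,1]$ that avoids them and has $|G|\ge1/2$.

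Move a point along this ray with $\dot\rho=1+\varepsilon1_G$, from $\rho=0$ to $\rho=1$. In each slice,
$$\frac1m\sum_j\inf_S\dot\varphi_j\le\frac{d\varphi}{dt}\le\overline M_S.$$
Between events, cycle $N$ times through the controls, giving each equal time. Integrating the last display over a sojourn and using (15) gives (1). So the cells containing the point form a run.

The run reaches $\rho=1$ by time $1-\varepsilon/4$. As $N\to\infty$, the true trajectory converges to that of the mean field $-x$. The error is therefore at least $\varepsilon/12$. ∎

## 7 Conclusion

We have determined the worst-case trade-off between clocks and precision in the timed game abstraction of [1], for smooth systems with a common Lyapunov function and under arbitrary switching. Error $\eta$ requires $\Theta(\eta^{-d})$ clocks, where $d=\min(m,n)-1$. Marked games reduce this to $\Theta(\eta^{-d/2})$, and no sound slice-local rule can use asymptotically fewer Lyapunov functions. A further gain requires sharing information between families or between consecutive slices.

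The upper bounds count clocks and do not limit the number of locations. The lower bounds concern precision over all switching signals, so a particular synthesis problem may need fewer clocks.
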